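\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}

\title{On the Simplest Weak and Approximate Learners\\ for Large-Margin Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a class of given VC dimension can fit all distributions
on the unit sphere of $\RR^d$ that are linearly separable with margin $\gamma$.
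The first result is about boosting.
For a fixed margin, the best advantage over guessing that a class of VC dimension $k$
can guarantee is $\exp(-\Theta(d/2^k))$, up to factors polynomial in $d$.
Up to the same factors, the smallest ensembles over such a class have size
$\exp(\Theta(d/2^k))$, even when any aggregation rule is allowed.
The second result gives the least VC dimension that guarantees error $\eps$,
up to universal constants, for all $d$, $\gamma\le 1/2$ and $\eps\le 1/3$.
In high dimension it is of order
$\log d+\frac{\log(1/\eps)}{\gamma^2\log\log(1/\eps)}$.
\end{abstract}

\section{Introduction}

Halfspaces with a margin are among the oldest examples of learning in high dimension.
Novikoff~\cite{Nov} proved in 1962 that the perceptron learns them with a number of mistakes
that does not depend on the dimension $d$.
Its hypotheses, on the other hand, range over all halfspaces, a class of VC dimension $d$.
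We ask how much simpler the hypotheses can be if some error is allowed.

A sample is a finite set of pairs $(x,y)$, where $x$ is on the unit sphere $\Sph\subset\RR^d$
and $y\in\{\pm1\}$. It is $\gamma$-separated if there is a unit vector $w$
so that $y\,w\cdot x\ge\gamma$ for all of its pairs.

\begin{defn}
The error of a class $\cH\subseteq\{\pm1\}^{\Sph}$ at margin $\gamma$ is
\[
\err_\gamma(\cH)=\sup_D\,\min_{h\in\cH}\,\Pr_{(x,y)\sim D}[h(x)\ne y],
\]
where $D$ ranges over the distributions whose support is a $\gamma$-separated sample.
The edge of $\cH$ is $\frac12-\err_\gamma(\cH)$.
\end{defn}

The functions in $\cH$ are arbitrary. If an algorithm reaches error $\eps$ on every such $D$,
then its possible outputs form a class of error at most $\eps$.
So lower bounds for classes apply to all learners, regardless of running time and sample size.

Alon, Hanneke, Holzman and Moran~\cite{AHHM} conjectured that the outputs of every learner
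for this task have VC dimension that is unbounded in $d$.
They also asked whether this holds for every class of error zero,
which they call a disambiguation.
Hatami, Hosseini and Meng~\cite{HHM} showed that disambiguations have sign-rank at least $d$.
Blondal et al.~\cite{BHHLT} showed that their Littlestone dimension is $\Omega(\sqrt{\log d})$,
and Chornomaz, Moran and Waknine~\cite{CMW} related the question to topology.
Recently, Bourneuf, Kiladjian and Thomass\'e~\cite{BKT} used Ramsey theory to prove that
their VC dimension tends to infinity.
That theorem is qualitative, and it concerns error zero.
Here we find the trade-off between the VC dimension and the error.

\subsubsection*{Overview}

The paper has four parts. The first two contain the results, and the last two contain the tools.

\textbf{(i) Weak learners (Section~\ref{sec:weak}).}
Alon, Gonen, Hazan and Moran~\cite{AGHM} asked which tasks can be learned by boosting a class of
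small VC dimension, and how many weak hypotheses are needed when they may be combined in any way.
Their general bounds, and the sharp ones of da Cunha, Larsen and Zou~\cite{CLZ},
limit the size of a set on which all labelings can be weakly learned.
Such bounds do not help here, because at margin $1/2$ a set on which all labelings are separated
has at most four points.

We answer both questions for halfspaces with a margin (Theorem~\ref{thm:weak}).
For a fixed margin and VC dimension $k$, the best edge is $\exp(-\Theta(d/2^k))$
and the best ensemble size is $\exp(\Theta(d/2^k))$, up to factors polynomial in $d$.
That the edge tends to zero for fixed $k$ can be deduced from~\cite{BKT}:
by an argument of Moran and Yehudayoff~\cite{MY}, the majority votes of $O(2^k/\theta^2)$ members of
a class with edge $\theta$ form a disambiguation.
However, even an optimal bound for disambiguations gives only polynomial decay in this way,
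since halfspaces are a disambiguation of VC dimension $d$.

\textbf{(ii) Approximate learners (Section~\ref{sec:approx}).}
The standard way to trade error for dimension is the random projection of Arriaga and
Vempala~\cite{AV}; see also Kamath, Montasser and Srebro~\cite{KMS}.
It gives a random class of VC dimension $O(\log(1/\eps)/\gamma^2)$.
Sampling several projections, as in Newman's theorem~\cite{New}, gives a single class
and adds a term of order $\log d$.
We show that in high dimension the term $\log d$ is necessary, and that the other term can be
improved by a factor of order $\log\log(1/\eps)$ and by no more.
Theorem~\ref{thm:approx} gives the answer in every dimension.
For fixed $\gamma$ and $\eps$ the least VC dimension is $(1+o(1))\log_2 d$.

\textbf{(iii) Random thresholds (Section~\ref{sec:thr}).}
To improve on random projection, we compare $w\cdot x$ to a threshold that lies inside the margin
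and whose digits are random.
The analysis uses the fact that the perceptron outputs a short sum of examples,
so that it has few possible outputs.
This counting argument appears in Zhang~\cite{Zhang} for covering numbers,
and in Moran, Nachum, Panasoff and Yehudayoff~\cite{MNPY} for separated partitions.

\textbf{(iv) An entropy bound (Section~\ref{sec:ent}).}
The lower bounds in (i) and (ii) come from one statement:
a family of real-valued functions that nearly agrees with all halfspaces outside the margin
has large covering numbers. We prove it by smoothing the functions with the heat flow.

\textbf{Summary.}
At a fixed margin, classes of VC dimension well below $\log_2 d$ have a tiny edge.
At dimension $\log_2d+O(1)$ any constant error is possible.
Error $\eps$ costs an additional dimension of order $\log(1/\eps)/\log\log(1/\eps)$,
until $\eps$ reaches $e^{-d}$.

\subsubsection*{Notation}

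Throughout, $d\ge2$ and $0<\gamma\le1/2$. Logarithms are natural unless a base is shown,
and implicit constants are universal unless stated otherwise.
Fix a $\frac\gamma4$-net $X\subset\Sph$ of size at most $(12/\gamma)^d$.
For $x\ne0$, let $\hat x$ be the point of $X$ closest to $x/\|x\|$,
with ties broken in a fixed order. Then
\begin{equation}\label{eq:round}
|\hat w\cdot\hat x-\cos(w,x)|\le\gamma/2,
\qquad\text{where }\cos(w,x)=\frac{w\cdot x}{\|w\|\|x\|}.
\end{equation}
For $1\le\ell\le d$, let
\[
R_\ell=d\log\Big(1+\frac{\ell}{1+\gamma^2d}\Big).
\]
Note that $\ell/2\le R_\ell\le\ell/\gamma^2$.
A $\delta$-cover of a family is a subfamily so that every member of the family
is within distance $\delta$ of it.

\section{Weak Learners}\label{sec:weak}

Let $\theta_k$ be the supremum of the edges of the classes of VC dimension at most $k$.
Let $T_k$ be the least $T$ for which some class $\cH$ of VC dimension at most $k$
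has the following property: every $\gamma$-separated sample is labeled correctly by
$g(h_1,\dots,h_T)$ for some $h_1,\dots,h_T\in\cH$ and some $g:\{\pm1\}^T\to\{\pm1\}$.
The rule $g$ may depend on the sample, so this covers weighted votes, decision trees and forests.

\begin{theorem}\label{thm:weak}
Let $k\ge2$ and $1/d\le\gamma\le1/2$. Then $\log(d/\theta_k)$ and $\log(dT_k)$ are both
\[
\Theta\Big(\log d+\frac{d\log(1/\gamma)}{2^k}\Big).
\]
\end{theorem}

In particular, for a fixed margin, ensembles of polynomial size exist if and only if
$k\ge\log_2(d/\log d)-O(1)$.

The main ingredient is the next theorem, which is proved in Section~\ref{sec:ent}.

\begin{theorem}[Entropy bound]\label{thm:ent}
There are constants $c>0$ and $\ell_0\ge1$ so that the following holds for $\ell_0\le\ell\le d$.
Let $\cF$ be a finite family of functions from $X$ to $[0,1]$.
Assume that for every $w\in X$ there is a distribution $\mu_w$ on $\cF$ so that for all $x\in X$,
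\[
\E_{f\sim\mu_w}f(x)\le e^{-\ell}\ \text{ if } w\cdot x\le-\gamma,
\qquad
\E_{f\sim\mu_w}f(x)\ge1-e^{-\ell}\ \text{ if } w\cdot x\ge\gamma.
\]
Then there is a distribution $\nu$ on $X$ so that every $\ell^{-4}$-cover of $\cF$ in $L^1(\nu)$
has size at least $\exp(cR_\ell)$.
\end{theorem}

We also use two classical facts. The dual of a class $\cH$ consists of the functions
$h\mapsto h(x)$ on $\cH$, one for each point $x$.

\begin{lem}[\cite{Haus,Ass}]\label{lem:vc}
Let $\cH$ be a binary class of VC dimension at most $k\ge1$ on a finite domain.
For every distribution $\nu$ on the domain and every $0<\delta\le1$, the class has a $\delta$-cover
of size at most $e(k+1)(2e/\delta)^k\le(30/\delta)^k$ for the distance $\Pr_\nu[h\ne h']$.
The VC dimension of its dual is less than $2^{k+1}$.
\end{lem}

Finally, for $w\in X$ consider the $\gamma$-separated sample
\[
S_w=\{(x,\sign(w\cdot x)):x\in X,\ |w\cdot x|\ge\gamma\}.
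\]
A class $\cH$ has finitely many restrictions to $X$.
By the minimax theorem, there is a distribution $\mu_w$ on these restrictions so that
\begin{equation}\label{eq:minimax}
\Pr_{h\sim\mu_w}[h(x)\ne y]\le\err_\gamma(\cH)\qquad\text{for all }(x,y)\in S_w.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{Part I: The lower bound.}
Both quantities are at least $\log d$. This settles the case $d<\ell_0$, so assume $d\ge\ell_0$.
Let $\cH$ have VC dimension at most $k$, and restrict it to $X$.
We exchange the roles of points and halfspaces, and define a function $f_x:X\to[0,1]$
for each $x\in X$.

If $\cH$ has edge $\theta>0$, take $\mu_w$ from~\eqref{eq:minimax}.
Let $f_x(w)$ be the point of $[0,1]$ closest to
\[
\frac12+\frac{1}{4\theta}\,\E_{h\sim\mu_w}h(x),
\]
and let $A=1/(2\theta)$.
If instead each $S_w$ is labeled correctly by $g_w(h_{w,1},\dots,h_{w,T})$,
let $f_x(w)$ be $1$ when this function labels $x$ positively and $0$ otherwise.
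In this case let $\mu_w$ be uniform on the list $h_{w,1},\dots,h_{w,T}$, and let $A=T$.

In both cases $f_x(w)=1$ if $w\cdot x\ge\gamma$, and $f_x(w)=0$ if $w\cdot x\le-\gamma$. Moreover,
\begin{equation}\label{eq:lip}
|f_x(w)-f_{x'}(w)|\le A\Pr_{h\sim\mu_w}[h(x)\ne h(x')].
\end{equation}
Theorem~\ref{thm:ent} applies to $\cF=\{f_x:x\in X\}$ with $\ell=d$,
where the distribution attached to $x$ is the point mass at $f_x$.
Let $\nu$ be the distribution that it provides, and let $\pi=\E_{w\sim\nu}\,\mu_w$.
By Lemma~\ref{lem:vc}, the dual of $\cH$ has a $\frac1{Ad^4}$-cover with respect to $\pi$
of size at most $(30Ad^4)^{2^{k+1}}$.
By~\eqref{eq:lip}, this yields a $d^{-4}$-cover of $\cF$ in $L^1(\nu)$. Therefore
\[
2^{k+1}\log(30Ad^4)\ge cR_d\ge cd\log\Big(1+\frac1{2\gamma}\Big)\ge\frac c2\,d\log(1/\gamma),
\]
where the middle step uses $\gamma\ge1/d$.
Since $A\ge1$, we get $\log(dA)=\Omega(d\log(1/\gamma)/2^k)$.

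\emph{Part II: The upper bound.}
Let $b=\min\{d,2^{k-1}\}$, and split the coordinates into $b$ blocks of size at most
$s=\lceil d/b\rceil$. Write $x_j$ for the $j$-th block of $x\in\Sph$.
Round the direction of $x_j$ to a $\frac\gamma4$-net, and round its norm down to a multiple of
$\gamma/(4\sqrt b)$. The result $\tilde x_j$ has norm at most $1$,
takes at most $n=\sqrt d\,(12/\gamma)^{s+1}$ values, and satisfies
\[
\|x_j-\tilde x_j\|\le\frac\gamma4\|x_j\|+\frac{\gamma}{4\sqrt b}.
\]
Hence $\|x-\tilde x\|\le\gamma/2$.

Let $h_{j,z}(x)$ be $1$ if $\tilde x_j=z$ and $-1$ otherwise.
Let $\cH$ consist of these functions and the two constants.
Every point is labeled positively by at most $b+1<2^k$ members of $\cH$,
so no set of $k+1$ points is shattered. For a unit vector $w$,
\[
w\cdot\tilde x=\sum_{j,z}\frac{1+w_j\cdot z}{2}\,\big(1+h_{j,z}(x)\big)-b.
\]
This is a non-negative combination of members of $\cH$ of total weight at most $3bn$.
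On a sample that $w$ separates with margin $\gamma$, we have $y\,w\cdot\tilde x\ge\gamma/2$.
So $T_k\le bn$. In addition, for every distribution on the sample, some $h\in\cH$ has
$\E[yh(x)]\ge\gamma/(6bn)$, so $\theta_k\ge\gamma/(12bn)$.
The claim follows from $s\le1+2d/2^k$ and $\log(1/\gamma)\le\log d$.
\end{proof}

\section{Approximate Learners}\label{sec:approx}

Let $V(d,\gamma,\eps)$ be the least VC dimension of a class $\cH$ with $\err_\gamma(\cH)\le\eps$.

\begin{theorem}\label{thm:approx}
Let $0\le\eps\le1/3$ and $\ell=\min\{d,\log(1/\eps)\}$. Then
\[
V(d,\gamma,\eps)=\Theta\bigg(\log d+\frac{d}{\log(1+\ell)}\,
\log\Big(1+\frac{\ell}{1+\gamma^2d}\Big)\bigg).
\]
In particular, if $d\ge\log(1/\eps)/\gamma^2$ then
\[
V(d,\gamma,\eps)=\Theta\Big(\log d+\frac{\log(1/\eps)}{\gamma^2\log\log(1/\eps)}\Big).
\]
\end{theorem}

The second term in the first formula is $R_\ell/\log(1+\ell)$.
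It stops growing when $\eps$ drops below $e^{-d}$, and the case $\eps=0$ is included, with $\ell=d$.
We prove the lower bound here and the upper bound in the next section.

\begin{proof}[Proof of the lower bound]
Let $\cH$ have error at most $\eps$ and VC dimension $k$.
A single point can carry either label, so $k\ge1$.

The class has edge at least $1/6$ at margin $1/2$.
Theorem~\ref{thm:weak} gives $k\ge\log_2(d/\log d)-O(1)$, and so $k=\Omega(\log d)$.

Assume that $\ell\ge\ell_0$. By~\eqref{eq:minimax}, Theorem~\ref{thm:ent} applies to the
restrictions to $X$ of the functions $(1+h)/2$ with $h\in\cH$.
Together with Lemma~\ref{lem:vc}, it gives $k\log(30\ell^4)\ge cR_\ell$, as needed.

Assume now that $\ell<\ell_0$. Then $R_\ell=O(n)$ for $n=\min\{d,\lfloor1/\gamma^2\rfloor\}$.
Every labeling of $n$ orthonormal vectors is $\gamma$-separated,
so it is within Hamming distance $n/3$ of a member of $\cH$.
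A Hamming ball of this radius has at most $2^ne^{-n/18}$ points.
So $\cH$ induces at least $e^{n/18}$ labelings on these vectors.
If $k\le n$, Sauer's lemma~\cite{Sauer} bounds this number by $(en/k)^k$. Hence $k=\Omega(n)$.
\end{proof}

\section{Random Thresholds}\label{sec:thr}

A class of $N$ halfspaces can have VC dimension $\log_2N$.
We lower it by changing the labels inside the margin.
The first step is the perceptron count mentioned in the introduction.

\begin{lem}[similar to \cite{Zhang,MNPY}]\label{lem:perc}
Let $x_1,\dots,x_m$ be unit vectors, and let $\rho,\alpha>0$ satisfy $(\rho/\alpha)^2\le m/100$.
There is a set $Z$ of at most $2^{m/10}$ vectors so that for every $v$ with $\|v\|\le\rho$,
some $z\in Z$ satisfies $|(v-z)\cdot x_i|<\alpha$ for all $i$.
\end{lem}

\begin{proof}
Start with $z=0$. As long as there are $i$ and $y\in\{\pm1\}$ with $y(v-z)\cdot x_i\ge\alpha$,
add $\alpha yx_i$ to $z$. Each update lowers $\|v-z\|^2$ by at least $\alpha^2$,
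so there are at most $n=\lfloor m/100\rfloor$ updates.
The output is determined by a multiset of at most $n$ of the $2m$ vectors $\pm x_i$.
The number of these multisets is $\binom{2m+n}{n}\le(201e)^{m/100}\le2^{m/10}$.
\end{proof}

\begin{lem}\label{lem:mask}
Let $J,L,m$ be positive integers with $m$ divisible by $8$, let $q=16^J$, and let $\beta,\rho>0$.
Assume that
\begin{equation}\label{eq:cond}
(\rho q/\beta)^2\le m/100,\qquad L\ge4\log_2(q|X|),\qquad 3JL\le2^{m/8}.
\end{equation}
Let $W\subset\RR^d$ have size at most $2^{Jm/4}$. Assume that for every $m$ points of $X$,
at most $L$ vectors of $W$ have a projection of norm greater than $\rho$ on their span.
Then there is a class $\{h_v:v\in W\}$ on $X$ of VC dimension less than $m$
so that $h_v(x)=\sign(v\cdot x)$ whenever $|v\cdot x|\ge\beta$.
\end{lem}

\begin{proof}
Identify the vectors in $W$ with distinct strings of length $J$ over an alphabet of size $2^{m/4}$.
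For every $x\in X$ and every non-empty string $p$ of length at most $J$,
choose an independent uniform digit $\delta(x,p)\in\{0,\dots,15\}$.
Let $r(x,v)\in\{0,\dots,q-1\}$ be the number whose $j$-th digit in base $16$, counted from the left,
is $\delta(x,p)$ for the prefix $p$ of $v$ of length $j$. Define
\[
s(x,v)=\frac q2\Big(1+\frac{v\cdot x}{\beta}\Big)-\frac12,
\qquad
h_v(x)=\begin{cases}1&\text{if }s(x,v)>r(x,v),\\-1&\text{otherwise.}\end{cases}
\]
If $v\cdot x\ge\beta$ then $s(x,v)>q-1$, and if $v\cdot x\le-\beta$ then $s(x,v)<0$.
So $h_v$ is correct outside the margin for every choice of digits.

\emph{Part I: Few strings have many ties.}
Fix distinct $x_1,\dots,x_m\in X$ and $t\in\{-1,0,\dots,q\}^m$.
A string $p$ of length $j\ge1$ \emph{ties} at $i$ if $0\le t_i<q$ and the first $j$ digits of $t_i$
are the digits $\delta(x_i,\cdot)$ of the successive prefixes of $p$.
Call $p$ \emph{heavy} if it ties at $m/2$ or more indices. The empty string is heavy by definition.
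Every prefix of a heavy string is heavy.

Condition on the digits of all strings of length less than $j$,
and suppose that at most $L$ strings of length $j-1$ are heavy.
These have at most $L2^{m/4}$ extensions of length $j$.
The extensions are heavy independently, each with probability at most $2^m16^{-m/2}=2^{-m}$.
The probability that $L$ or more of them are heavy is at most
\[
\binom{L2^{m/4}}{L}2^{-mL}\le\big(e2^{-3m/4}\big)^L\le2^{-mL/2}\le(q|X|)^{-2m}.
\]
There are at most $J\,((q+2)|X|)^m<(q|X|)^{2m}$ choices for $j$, the points and $t$.
So we can fix the digits so that, for all points and all $t$,
there are at most $L$ heavy strings of each length.

\emph{Part II: There are few labelings.}
Fix distinct $x_1,\dots,x_m\in X$. The vectors whose projection on their span has norm
greater than $\rho$ contribute at most $L$ labelings.
For any other $v\in W$, apply Lemma~\ref{lem:perc} to its projection with $\alpha=\beta/q$.
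We get $z\in Z$ with $|s(x_i,v)-s(x_i,z)|<1/2$ for all $i$.
Round $s(x_i,z)$ to a nearest integer. This integer is at distance less than $1$ from $s(x_i,v)$.
Let $t_i$ be the point of $\{-1,\dots,q\}$ closest to it. Then
\begin{equation}\label{eq:label}
h_v(x_i)=\sign\big(t_i-r(x_i,v)\big)\qquad\text{whenever }t_i\ne r(x_i,v).
\end{equation}
The vector $t$ depends only on $z$, so it takes at most $2^{m/10}$ values.

Fix $t$, and consider the vectors $v$ that lead to it. At most $L$ of them are heavy.
For each of the others, let $p$ be its shortest prefix that is not heavy.
This prefix extends a heavy string by one symbol, so it has at most $JL2^{m/4}$ possible values.
At every index where $p$ does not tie, \eqref{eq:label} shows that $p$ and $t$ determine $h_v(x_i)$.
Fewer than $m/2$ indices remain. The total number of labelings is thus at most
\[
L+2^{m/10}\big(L+JL2^{m/4}2^{m/2}\big)\le3JL\,2^{0.85m}<2^m.\qedhere
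\]
\end{proof}

It remains to choose $W$. We use a random code for the Gaussian channel (see~\cite{CT});
the quantity $R_\ell$ enters through the capacity of this channel.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:approx}]
If $\gamma^2d\le\sqrt\ell$ then $R_\ell=\Omega(d\log(1+\ell))$,
and the class of halfspaces suffices. So assume $\gamma^2d>\sqrt\ell\ge1$. Let
\[
\sigma^2=\frac{\gamma^2}{128\ell},\qquad\omega^2=\sigma^2+\frac1d,\qquad u=\frac1{\sigma^2d}.
\]

\emph{Part I: The code.}
We find a number $N$ with $\log N=O(R_\ell+\log d)$, a set $W$ of at most $N$ vectors,
and distributions $\pi_w$ on $W$, so that
\begin{equation}\label{eq:code}
\Pr_{v\sim\pi_w}\big[\,|(v-w)\cdot x|>\gamma/4\,\big]\le\eps\qquad\text{for all }w,x\in X.
\end{equation}
If $\eps<e^{-d}$, take $W=X$ and $N=\lfloor(12/\gamma)^d\rfloor$,
and let $\pi_w$ be the point mass at $w$.
Here $\ell=d$ and $R_d\ge d\log(1+1/(2\gamma^2))$, so $\log N=O(R_d)$.

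Otherwise $\eps=e^{-\ell}$. Let $Q=\mathcal N(0,\omega^2I)$, let $P_w=\mathcal N(w,\sigma^2I)$,
and let $\varphi_w=dP_w/dQ$. A Gaussian integral gives
\[
\E_{P_w}\varphi_w=\Big(\frac{\omega^4}{\sigma^2(2\omega^2-\sigma^2)}\Big)^{d/2}
e^{1/(2\omega^2-\sigma^2)}
\le(1+u)^{d/2}e^{1/\omega^2}\le(1+u)^{3d/2},
\]
because $1/\omega^2=du/(1+u)\le d\log(1+u)$. Set
\[
B=2(1+u)^{3d/2},\qquad N=\big\lceil200Be^{\ell}\log|X|\big\rceil.
\]
We have $d\log(1+u)\le256R_\ell$, as well as $\ell\le2R_\ell$ and $\gamma\ge d^{-1/2}$.
So $\log N=O(R_\ell+\log d)$.

Let $W$ consist of $N$ independent samples from $Q$. For $w\in X$, give $v$ the weight
$\varphi_w(v)/B$ if this is at most $1$, and the weight $0$ otherwise.
The expected weight of a sample is $P_w[\varphi_w\le B]/B$,
which is at least $1/(2B)$ by Markov's inequality.
For $x\in X$, the event in~\eqref{eq:code} has probability at most $2e^{-4\ell}\le\eps/8$ under $P_w$,
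so it contributes at most $\eps/(8B)$ to the expected weight.
By Chernoff's bound, the total weight is at least $N/(4B)$,
and the weight of this event is at most $\eps N/(4B)$,
each except with probability at most $|X|^{-8}$.
Let $\pi_w$ be proportional to the weights.
By the union bound, \eqref{eq:code} holds with probability greater than $1/2$.

Now let $\{h_v:v\in W\}$ be any class on $X$ with $h_v(x)=\sign(v\cdot x)$
whenever $|v\cdot x|\ge\gamma/4$.
Extend it to the sphere by $x\mapsto h_v(\hat x)$. This does not increase the VC dimension.
If $y\,w\cdot x\ge\gamma$ for unit vectors $w$ and $x$, then by~\eqref{eq:round} and~\eqref{eq:code},
a random $v\sim\pi_{\hat w}$ has $h_v(\hat x)=y$ with probability at least $1-\eps$.
By averaging, the extended class has error at most $\eps$.

Its VC dimension is at most $\log_2N$. This completes the proof when $\ell$ is bounded by a constant,
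so we may assume that $\ell$ is large.

\emph{Part II: The thresholds.}
Let $J=\lfloor\frac18\log_{16}\ell\rfloor\ge1$, so that $q=16^J$ satisfies $q^2\le\ell^{1/4}$.
Let $m$ be the least multiple of $8$ that is at least $\frac4J\log_2N+C\log d$,
where $C$ is a large constant. Let
\[
\beta=\gamma/4,\qquad
\rho=\omega\big(\sqrt m+\sqrt{2\log N}\big),\qquad
L=\lceil4m\log_2(q|X|)\rceil.
\]
We check the assumptions of Lemma~\ref{lem:mask}. By the choice of $m$, we have $N\le2^{Jm/4}$,
and so $\rho^2\le4\omega^2Jm$. We also have $\omega^2/\gamma^2\le2/\sqrt\ell$. Thus
\[
(\rho q/\beta)^2\le128\,J\ell^{-1/4}m\le m/100
\]
for large $\ell$. The second condition in~\eqref{eq:cond} is immediate.
The third holds for large $C$, since $3JL\le m\,d^{O(1)}$.

It remains to bound the projections. If $\eps<e^{-d}$, then $W$ consists of unit vectors
and $\rho^2\ge2\log(N)/d\ge1$, so there is nothing to prove.
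Otherwise, fix $m$ points of $X$. By Gaussian concentration, the projection of a sample from $Q$
on their span has norm greater than $\rho$ with probability at most $1/N$.
The probability that this happens for $L$ or more samples is at most
$\binom NLN^{-L}\le1/L!\le2^{1-L}$.
Since $|X|^m2^{1-L}<1/2$, some $W$ satisfies both~\eqref{eq:code} and the assumption on projections.

Lemma~\ref{lem:mask} now gives a class of VC dimension less than $m=O(R_\ell/\log\ell+\log d)$.
\end{proof}

For a fixed error, the bounds agree in the leading constant as well.

\begin{cor}
For fixed $\gamma$ and fixed $0<\eps<1/2$, with constants that depend on both,
\[
\log_2d-\log_2\log d-O(1)\le V(d,\gamma,\eps)\le\log_2d+O(1).
\]
\end{cor}

\begin{proof}
We may assume that $d$ is large. The lower bound follows from Theorem~\ref{thm:weak}.
For the upper bound we may assume $\eps\le1/3$.
In Part I above, $B\le2\exp(3/(2\sigma^2))$ is bounded independently of $d$, so $N=O(d)$.
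\end{proof}

\section{An Entropy Bound}\label{sec:ent}

Here we prove Theorem~\ref{thm:ent}.
Let $M$ be the least number so that $\cF$ has an $\ell^{-4}$-cover of size at most $M$
in $L^1(\nu)$ for every $\nu$. We need to show that $\log M=\Omega(R_\ell)$.

The idea is that a function drawn for $w$ must rise from $0$ to $1$ in the direction of $w$.
The gradient of its smoothing therefore carries information about $w$.
At any given point, however, this gradient essentially takes at most $M$ values.

We work in a subspace $\RR^n\subseteq\RR^d$, where $n$ is chosen later.
Extend each $f\in\cF$ to $\RR^n$ by $f(x)=f(\hat x)$, and write $\mu_w$ for $\mu_{\hat w}$.
The origin has measure zero and is ignored.
Let $\gamma'=3\gamma/2\le3/4$. By~\eqref{eq:round},
\begin{equation}\label{eq:ext}
\begin{aligned}
\E_{f\sim\mu_w}f(x)&\le e^{-\ell}&&\text{if }\cos(w,x)\le-\gamma',\\
\E_{f\sim\mu_w}[1-f(x)]&\le e^{-\ell}&&\text{if }\cos(w,x)\ge\gamma'.
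\end{aligned}
\end{equation}
From now on, $w$ is a standard Gaussian vector in $\RR^n$ and $f$ is drawn from $\mu_w$.
The letter $\xi$ denotes a standard Gaussian vector that is independent of everything else.
For $0\le t<1$ and $a\in\RR^n$, let
\[
F(t,a)=\E_\xi f(a+\sqrt{1-t}\,\xi),\qquad
u(t,a)=\sqrt{1-t}\,\nabla F(t,a)=\E_\xi\big[\xi f(a+\sqrt{1-t}\,\xi)\big].
\]
We use three properties of this smoothing.

First, there are few gradients. By Cauchy--Schwarz, $\|u(t,a)\|\le1$.
For the same reason, the vectors $u(t,a)$ of two functions differ by at most the $L^2$ distance
between the functions under $\mathcal N(a,(1-t)I)$.
This is at most the square root of their $L^1$ distance.
So there is a set $U(t,a)$ in the unit ball that does not depend on $w$ and $f$, with
\begin{equation}\label{eq:few}
|U(t,a)|\le M\qquad\text{and}\qquad\min_{v\in U(t,a)}\|u(t,a)-v\|\le\ell^{-2}.
\end{equation}
Since $\cF$ is finite, we can make $U$ measurable by taking the first valid cover in a fixed order.

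Second, for $\lambda>0$, convexity gives $e^{-\lambda F}\le(1-F)+Fe^{-\lambda}$, and so
\begin{equation}\label{eq:conv}
e^{-\lambda F(t,a)}\le e^{-\lambda}+\E_\xi\big[1-f(a+\sqrt{1-t}\,\xi)\big].
\end{equation}

Third, fix $w$ and $f$, and let $da_t=b_t\,dt+dB_t$, where $B_t$ is a Brownian motion
and the drift $b_t$ is either constant or equal to $(w-a_t)/(1-t)$.
Then for $t<1$ (see Appendix~\ref{app:ito}),
\begin{equation}\label{eq:ito}
\frac{d}{dt}\E\,e^{-\lambda F(t,a_t)}
=-\E\Big[e^{-\lambda F}\Big(\lambda\,b_t\cdot\nabla F-\frac{\lambda^2}2\|\nabla F\|^2\Big)\Big].
\end{equation}

\subsubsection*{Large Margins}

In the first estimate the exponent $\lambda$ changes with time, as in Gross's proof of
hypercontractivity~\cite{Gross}; compare also Borell's reverse inequality~\cite{Borell}.
The bound~\eqref{eq:offset} below is the usual one for offset complexities~\cite{LRS}.

\begin{lem}\label{lem:large}
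If $\ell$ is large enough then $\log M\ge\lfloor\ell\rfloor/960-4$.
\end{lem}

\begin{proof}
Take $n=\lfloor\ell\rfloor$. We may assume that $\E f(\xi)\le1/2$.
Otherwise, draw $f$ from $\mu_{-w}$ and replace it by $1-f$;
this preserves~\eqref{eq:ext} and~\eqref{eq:few}.

Let $a_t$ be a standard Brownian motion with $a_1=w$, independent of $f$ given $w$.
Given $w$ and $f$, it is a Brownian bridge, whose drift is $(w-a_t)/(1-t)$.
For each $t<1$, the vector $g=(w-a_t)/\sqrt{1-t}$ is standard Gaussian and independent of $a_t$.
For $0\le t\le t_1=19/20$, define
\[
\lambda_t=\frac{n}{240(1-t)},\qquad
\Phi(t)=-\frac1{\lambda_t}\log\E\,e^{-\lambda_tF(t,a_t)},
\]
where the expectation is over $w$, $f$ and $a_t$.

\emph{Part I: The potential grows slowly.}
Fix $t$ and write $\lambda=\lambda_t$. Let $P$ be the law of $(w,f,a_t)$,
and let $Q$ be the law whose density with respect to $P$ is proportional to $e^{-\lambda F}$. Let
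\[
Y=\lambda\,g\cdot u(t,a_t)-\frac{\lambda^2}2\|u(t,a_t)\|^2.
\]
By~\eqref{eq:ito}, the partial derivative of $-\frac1\lambda\log\E e^{-\lambda F}$ in $t$
is $\E_QY/(\lambda(1-t))$. Its partial derivative in $\lambda$ is $-\KL(Q\|P)/\lambda^2$.
Since $\lambda_t'=\lambda/(1-t)$ and $\lambda(1-t)=\lambda_0$,
\[
\Phi'(t)=\frac{\E_QY-\KL(Q\|P)}{\lambda_0}\le\frac{\log\E_Pe^Y}{\lambda_0},
\]
where the last step is Jensen's inequality.

Let $\eta=\ell^{-2}$. By~\eqref{eq:few},
\[
e^Y\le\sum_{v\in U(t,a_t)}
\exp\Big(\lambda\,g\cdot v-\frac{\lambda^2}2\|v\|^2+\lambda\eta\|g\|+\lambda^2\eta\Big).
\]
Given $a_t$, the expectation of the term of $v$ is
$e^{\lambda^2\eta}\,\E e^{\lambda\eta\|g+\lambda v\|}\le e^{2\lambda^2\eta}\,\E e^{\lambda\eta\|g\|}$.
Here $\lambda^2\eta\le1$ and $\lambda\eta\le1/n$.
Since $\|g\|\le\sum_i|g_i|$, convexity gives $\E e^{\|g\|/n}\le\E e^{|g_1|}\le e^2$. So
\begin{equation}\label{eq:offset}
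\log\E_Pe^Y\le\log M+4,
\end{equation}
and therefore $\Phi(t_1)-\Phi(0)\le240(\log M+4)/n$.

\emph{Part II: The potential must grow.}
By Jensen's inequality, $\Phi(0)\le\E f(\xi)\le1/2$.
Let $x=a_{t_1}+\sqrt{1-t_1}\,\xi$, so that $x-w\sim\mathcal N(0,I/10)$.
By the $\chi^2$ tail bounds, except with probability $2e^{-n/12}$,
we have $\|w\|^2\ge n/2$ and $\|x-w\|^2\le n/5$.
In this case $\cos(w,x)\ge\sqrt{3/5}>\gamma'$.
Since $\lambda_{t_1}=n/12$, \eqref{eq:ext} and~\eqref{eq:conv} give
\[
\E\,e^{-\lambda_{t_1}F(t_1,a_{t_1})}\le e^{-n/12}+e^{-\ell}+2e^{-n/12}\le4e^{-\lambda_{t_1}}.
\]
So $\Phi(t_1)\ge3/4$ for large $n$. Comparing the two parts proves the lemma.
\end{proof}

\subsubsection*{Small Margins}

When the margin is small, the gradient is forced to point almost exactly at $w$.

\begin{lem}\label{lem:small}
There is a constant $0<\kappa_0\le1/100$ so that the following holds.
If $\ell\le n\le d$, $\ell^{-1/4}\le\kappa\le\kappa_0$ and $\gamma'\le\kappa\sqrt{\ell/n}$,
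then $\log M\ge\frac n4\log(1/\kappa)$.
\end{lem}

\begin{proof}
Let $\beta=\sqrt{\ell/n}\le1$ and $t_1=1-7\kappa$.
Let $a_t=\beta(t-7\kappa)w+B_t$, where the Brownian motion is independent of $w$ and $f$. Define
\[
\Psi(t)=\E_{w,f}\Big[-\log\E_B\,e^{-\ell F(t,a_t)}\Big].
\]
The expression in brackets is non-negative.

\emph{Part I: The two ends.}
Call $w$ typical if $\big|\|w\|-\sqrt n\big|\le\kappa\sqrt n$.
By Chebyshev's inequality for $\|w\|^2$, this fails with probability at most
$2/(\kappa^2n)\le2\kappa^2$.

Fix a typical $w$ and $6\kappa\le s\le1$, and let $x=s\beta w+\xi$.
Except with probability $e^{-2n}\le e^{-\ell}$, we have $\|\xi\|\le3\sqrt n$, and so $\|x\|\le5\sqrt n$.
In this case, $\cos(w,x)<\gamma'$ implies $x\cdot w/\|w\|<5\kappa\sqrt\ell$.
But $x\cdot w/\|w\|$ is Gaussian with variance $1$ and mean at least $(s-\kappa)\sqrt\ell$.
Together with~\eqref{eq:ext}, this gives
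\begin{equation}\label{eq:tail}
\E_{f,\xi}\big[1-f(s\beta w+\xi)\big]\le3\exp\big(-(s-6\kappa)^2\ell/2\big).
\end{equation}
By symmetry, the same bound holds for $\E_{f,\xi}\,f(-s\beta w+\xi)$.

Take $s=7\kappa$. Since $\kappa^2\ell\ge\kappa^{-2}$, for small $\kappa_0$ we get
\[
\Psi(0)=\ell\,\E f(-7\kappa\beta w+\xi)\le\ell\big(2\kappa^2+3e^{-\kappa^2\ell/2}\big)\le\kappa\ell.
\]
Given $w$, the vector $a_{t_1}+\sqrt{1-t_1}\,\xi$ has the law of $s\beta w+\xi$ with $s=1-14\kappa$.
By Jensen's inequality over $f$, \eqref{eq:conv} and~\eqref{eq:tail},
\[
\Psi(t_1)\ge(1-2\kappa^2)(1-20\kappa)^2\frac\ell2-\log4\ge\frac\ell2-22\kappa\ell.
\]

\emph{Part II: The gradient is close to a multiple of $w$.}
Let $Q_t$ be the following law of $(w,f,a)$. The pair $(w,f)$ has its original law.
Given this pair, the density of $a$ with respect to the law of $a_t$
is proportional to $e^{-\ell F(t,a)}$. By~\eqref{eq:ito} and $\E\|\beta w\|^2=\ell$,
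\[
\Psi'(t)=\E_{Q_t}\Big[\ell\beta\,w\cdot\nabla F-\frac{\ell^2}2\|\nabla F\|^2\Big]
=\frac\ell2-\frac12\,\E_{Q_t}\|\beta w-\ell\nabla F\|^2.
\]
By Part I,
\[
\int_0^{t_1}\E_{Q_t}\|\beta w-\ell\nabla F\|^2\,dt\le46\kappa\ell.
\]
Fix $t\in[\frac14,\frac12]$ at which the integrand is at most $184\kappa\ell$, and work under $Q_t$.
Let $v$ be the point of $U(t,a)$ closest to $u(t,a)$, and let $z=\ell v/(\beta\sqrt{1-t})$.
By~\eqref{eq:few}, $\|\beta z-\ell\nabla F\|^2\le2/\ell^2$. Hence
\[
\E\|w-z\|^2\le\frac{368\kappa\ell+4/\ell^2}{\beta^2}\le400\kappa n.
\]

\emph{Part III: This requires many gradients.}
The vector $w$ is standard Gaussian under $Q_t$.
The Gaussian rate-distortion bound~\cite{CT} on the mutual information states that
\[
I(w;z)\ge\frac n2\log\frac{n}{\E\|w-z\|^2}\ge\frac n2\log\frac1{400\kappa}.
\]
Given $a$, the vector $z$ takes at most $M$ values, so $I(w;z)\le I(w;a)+\log M$.

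To bound $I(w;a)$, fix $w$ and $f$, and let $Q$ be the conditional law of $a$.
Let $P=\mathcal N(\beta(t-7\kappa)w,tI)$ and $P_0=\mathcal N(0,tI)$.
Since $0\le F\le1$, we have $dQ/dP\le e^\ell$. By Jensen's inequality,
\[
\KL(Q\|P_0)\le\log\E_Q\frac{dQ}{dP_0}\le2\ell+\log\E_P\frac{dP}{dP_0}
=2\ell+\frac{(t-7\kappa)^2}{t}\beta^2\|w\|^2\le2\ell+\beta^2\|w\|^2.
\]
Averaging over $w$ and $f$ gives $I(w;a)\le I(w,f;a)\le3\ell\le3n$. Altogether, for small $\kappa_0$,
\[
\log M\ge\frac n2\log\frac1{400\kappa}-3n\ge\frac n4\log(1/\kappa).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ent}]
Choose $\ell_0\ge\kappa_0^{-4}$ so large that Lemma~\ref{lem:large} gives $\log M\ge\ell/1000$.
Recall that $R_\ell\le\ell/\gamma^2$. There are three cases.

If $\gamma'>\kappa_0/2$, then $R_\ell=O(\ell)$ and Lemma~\ref{lem:large} suffices.

If $\gamma'\le\kappa_0/2$ and $\gamma'\sqrt{d/\ell}\ge\kappa_0$, apply Lemma~\ref{lem:small} with
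$\kappa=\kappa_0$ and $n=\lfloor\ell(\kappa_0/\gamma')^2\rfloor$, which is between $\ell$ and $d$.
It gives $\log M=\Omega(\ell/\gamma^2)=\Omega(R_\ell)$.

If $\gamma'\sqrt{d/\ell}<\kappa_0$, apply Lemma~\ref{lem:small} with $n=d$ and
$\kappa=\max\{\ell^{-1/4},\gamma'\sqrt{d/\ell}\}$.
For either value of the maximum, $\ell/(1+\gamma^2d)\le\kappa^{-4}$.
So $R_\ell=O(d\log(1/\kappa))=O(\log M)$.
\end{proof}

\appendix

\section{Differentiating along the heat flow}\label{app:ito}

We verify~\eqref{eq:ito}. Fix $t_1<1$.
On $[0,t_1]\times\RR^n$, the function $F$ is a Gaussian convolution of a bounded function.
So it is smooth, its derivatives are bounded, and $\partial_tF+\frac12\Delta F=0$.
For $G=e^{-\lambda F}$ it follows that
\[
\partial_tG+\tfrac12\Delta G=\tfrac12\lambda^2\|\nabla F\|^2G,\qquad\nabla G=-\lambda G\,\nabla F.
\]
By It\^o's formula,
\[
dG(t,a_t)=-G\Big(\lambda\,b_t\cdot\nabla F-\frac{\lambda^2}2\|\nabla F\|^2\Big)dt
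-\lambda G\,\nabla F\cdot dB_t.
\]
The stochastic integral has a bounded integrand, so its expectation is zero.
The expectation of the coefficient of $dt$ is continuous in $t$, and~\eqref{eq:ito} follows.
For the drifts that we use, this expectation is at most a multiple of $1+\|w\|$ in absolute value,
uniformly for $t\le t_1$. Also, $\E G\ge e^{-\lambda}$.
This justifies differentiating $\Phi$ and $\Psi$ under the expectation over $w$ and $f$.

\end{document}
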